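# A SHORT PROOF THAT SPLINES ARE LOCAL SMOOTHERS

Claude

*Autonomous unpublished manuscript*

Nychka (1995) showed that the weight function of a smoothing spline decays exponentially and is close to a Green's function. His hypotheses are that the Green's function has an exponential envelope and that the design is close, relative to the bandwidth, to a distribution with a continuous positive density. This paper gives a short, self-contained proof of that theorem for splines of every order, with the original constants. One inequality in a weighted norm replaces the series expansion, the induction on its terms and the convolution lemma. A second short argument verifies the envelope condition for every order, every continuous positive density and every bandwidth not exceeding 1.

*Key words and phrases.* Smoothing spline, equivalent kernel, Green's function, reproducing kernel.

## 1. Introduction

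Suppose that $Z_1,\dots,Z_n$ are observed at points $t_1,\dots,t_n\in[0,1]$. The smoothing spline of order $m\ge1$ with parameter $\lambda>0$ is the minimizer $\hat\theta_\lambda$ of

$$\frac1n\sum_{j=1}^n\big(Z_j-\xi(t_j)\big)^2+\lambda\int_0^1(\xi^{(m)})^2\,dt \tag{1.1}$$

over the Sobolev space $W_2^m[0,1]$. Throughout, at least $m$ of the points are distinct, so that the minimizer is unique. It is linear in the data:

$$\hat\theta_\lambda(t)=\frac1n\sum_{j=1}^n w(t,t_j)Z_j. \tag{1.2}$$

The weight function $w$ is defined only implicitly, and one would like to know that it acts as a kernel with bandwidth $\rho=\lambda^{1/2m}$.

Silverman (1984) identified the limiting shape of $w$. Messer (1991) and Messer and Goldstein (1993) gave finer approximations in the uniform case. The main theorem of Nychka (1995), his Theorem 2.1, compares $w$ with a Green's function $G_\lambda$ for unequally spaced points and finite $n$. It assumes exponential bounds on $G_\lambda$, which he verified for $m=1$ with a smooth density and small $\rho$, and for general $m$ with a uniform density.

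The Green's function was studied further by Abramovich and Grinshtein (1999), Chiang, Rice and Wu (2001) and Wang, Du and Shen (2013). Eggermont and LaRiccia (2006a) obtained decay estimates for it for all orders and all densities bounded away from zero and infinity. Eggermont and LaRiccia (2006b) used reproducing kernels and a priori inequalities to compare the spline with a kernel estimate. That comparison is close in spirit to the one below, but it is asymptotic and uses unweighted norms.

*The method.* Nychka starts from an integral equation of Cox (1983) and solves it by an infinite series. He bounds each term and its derivative by induction, using a lemma on convolutions of double exponentials that is proved by cases.

We keep the integral equation and his integration by parts. However, the equation does not have to be solved. The function $w$ already exists as a reproducing kernel, so its weighted norm $N$ is finite, and one use of the equation gives $N\le K+\delta N$ with $\delta<1$. The weight is a pure exponential, with its sign chosen only at the end. Convolution multiplies such a weight by a constant, so no convolution lemma is needed. Exponentially weighted norms are a classical device for differential equations [Bielecki (1956)].

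For $m=1$ the derivative of $G_\lambda$ has a jump, and one estimate needs separate treatment. The original argument is incomplete at this point: its equation (4.4) keeps only the contribution of the diagonal, although the mixed partial of $G_\lambda$ does not vanish elsewhere. A monotonicity argument supplies the estimate with no added hypothesis.

*Outline.* Section 2 states the results. Section 3 derives the integral equation, and Section 4 proves the main theorem. Section 5, which that proof does not use, verifies the envelope condition when $\rho\le1$. Section 6 compares the wording of the hypotheses with the original. Nychka's application of the theorem to bias and variance is not treated here.

## 2. Main results

### 2.1. Definitions and assumptions

Let $F_n$ be the empirical distribution function of the $t_j$. Let $F$ be a distribution function on $[0,1]$ whose density $f$ is continuous and strictly positive. Put $D_n=\sup|F_n-F|$, which is positive because $F_n$ has jumps. For $\mu=F$ or $\mu=F_n$, define

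$$\langle g,h\rangle_\mu=\int_{[0,1]}gh\,d\mu+\lambda\int_0^1g^{(m)}h^{(m)}\,dt .$$

No nonzero polynomial of degree less than $m$ vanishes $\mu$-almost everywhere. Both forms are therefore inner products on $W_2^m[0,1]$ equivalent to the usual one, and both have symmetric reproducing kernels.

**Definition of the kernels.** The kernels $G=G_\lambda$ and $w$ are determined by

$$\langle G(\cdot,\tau),h\rangle_F=h(\tau)=\langle w(\cdot,\tau),h\rangle_{F_n},\qquad h\in W_2^m[0,1],\ \tau\in[0,1]. \tag{2.1}$$

The kernel $G$ is the Green's function of $(-1)^m\lambda\,d^{2m}/dt^{2m}+f$ with natural boundary conditions. The kernel $w$ is the one in (1.2), because the normal equations for (1.1) are $\langle\hat\theta_\lambda,h\rangle_{F_n}=n^{-1}\sum_jZ_jh(t_j)$.

**Assumption A.** There are positive constants $K,\alpha,\varepsilon$ such that, with $\beta=\alpha+\varepsilon$ and for $t,\tau\in[0,1]$,

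$$|G(t,\tau)|\le K\rho^{-1}e^{-\beta|t-\tau|/\rho}, \tag{2.2}$$

$$|\partial_tG(t,\tau)|\le K\rho^{-2}e^{-\beta|t-\tau|/\rho}\qquad(t\ne\tau), \tag{2.3}$$

and, if $m\ge2$,

$$|\partial_\tau\partial_tG(t,\tau)|\le K\rho^{-3}e^{-\beta|t-\tau|/\rho}. \tag{2.4}$$

**Assumption B.** $\delta_n=2K(1/\varepsilon+1/\alpha)D_n/\rho<1$.

These are Nychka's assumptions, with one misprinted sign corrected (see Section 6).

### 2.2. The approximation theorem

**Theorem 2.1** (Nychka). *Under Assumptions A and B, for all $t,\tau\in[0,1]$,*

$$|w(t,\tau)|<\frac{K}{(1-\delta_n)\rho}\,e^{-\alpha|t-\tau|/\rho},$$

$$|w(t,\tau)-G(t,\tau)|<\frac{\delta_nK}{(1-\delta_n)\rho}\,e^{-\alpha|t-\tau|/\rho},$$

$$|\partial_tw(t,\tau)|<\frac{K}{(1-\delta_n)\rho^2}\,e^{-\alpha|t-\tau|/\rho}.$$

When $m=1$ the function $w(\cdot,\tau)$ has corners, and there the last bound holds for both one-sided derivatives.

### 2.3. The envelope condition

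**Proposition 2.2.** *There are positive constants $K$ and $\alpha=\varepsilon$, depending only on $m$ and $\min f$, for which Assumption A holds whenever $0<\rho\le1$.*

With these constants, the bounds of Theorem 2.1 hold whenever $4KD_n/\alpha<\rho\le1$. Exponential decay of $G$ in this generality is known from Eggermont and LaRiccia (2006a). The proposition is included for its short proof.

## 3. An integral equation for the weight function

Fix $\tau\in[0,1]$ and write

$$g=G(\cdot,\tau),\qquad v=w(\cdot,\tau),\qquad T=(0,1)\setminus\{\tau,t_1,\dots,t_n\}.$$

By (2.1), $\langle G(t,\cdot),v\rangle_F=v(t)$ and $\langle G(t,\cdot),v\rangle_{F_n}=g(t)$. The penalty terms cancel on subtraction, leaving Cox's equation

$$v(t)-g(t)=\int_{[0,1]} G(t,u)v(u)\,d(F-F_n)(u). \tag{3.1}$$

Under Assumption A this may be differentiated under the integral at any $t\in T$. Indeed, (2.3) bounds the difference quotients, and neither measure has an atom at $t$.

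Since $F$ and $F_n$ have the same total mass, integration by parts gives $\int p\,d(F-F_n)=-\int(F-F_n)\,dp$ for any $p$ that is absolutely continuous apart from a possible jump at $t$. Hence

$$|(v-g)^{(j)}(t)|\le D_nV(p_j),\qquad p_j(u)=\partial_t^jG(t,u)\,v(u),\qquad j=0,1,\quad t\in T, \tag{3.2}$$

where $V$ denotes total variation on $[0,1]$. The function $p_j$ is absolutely continuous unless $m=j=1$. In that case it has one jump, at $u=t$, which is described in Section 4.3.

## 4. Proof of Theorem 2.1

### 4.1. The basic inequality

Choose either sign in $E(t)=e^{\pm\alpha(t-\tau)/\rho}$, and set

$$N(h)=\sup_{t\in T}\frac{\max\{\rho|h(t)|,\ \rho^2|h'(t)|\}}{E(t)},\qquad \delta=2K\Big(\frac1\varepsilon+\frac1\beta\Big)\frac{D_n}{\rho}.$$

Note that $\delta<\delta_n$. Assumption A gives $N(g)\le K$. Also $N(v)<\infty$, since $v$ is continuously differentiable when $m\ge2$ and piecewise linear when $m=1$ [see (4.2)].

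**Lemma 4.1.** *Under Assumption A, $N(v-g)\le\delta N(v)$.*

**Proof.** By (3.2) it suffices to show that, for $t\in T$ and $j=0,1$,

$$V(p_j)\le 2K\Big(\frac1\varepsilon+\frac1\beta\Big)\rho^{-2-j}N(v)E(t). \tag{4.1}$$

The case $m=j=1$ is treated in Section 4.3. In every other case, the product rule, the symmetry of $G$ and Assumption A give

$$|p_j'(u)|\le2K\rho^{-3-j}N(v)\,e^{-\beta|t-u|/\rho}E(u)$$

for almost every $u$. Now (4.1) follows from

$$\int_{-\infty}^\infty e^{-\beta|t-u|/\rho}E(u)\,du=\rho\Big(\frac1{\beta-\alpha}+\frac1{\beta+\alpha}\Big)E(t)\le\rho\Big(\frac1\varepsilon+\frac1\beta\Big)E(t).\qquad\square$$

### 4.2. Proof of the theorem

By Lemma 4.1, $N(v)\le N(g)+N(v-g)\le K+\delta N(v)$. Since $N(v)$ is finite and $\delta<\delta_n<1$,

$$N(v)\le\frac K{1-\delta}<\frac K{1-\delta_n},\qquad N(v-g)\le\frac{\delta K}{1-\delta}<\frac{\delta_nK}{1-\delta_n}.$$

For a given $t\in T$, choose the sign that makes $E(t)=e^{-\alpha|t-\tau|/\rho}$. This gives the three bounds. The finitely many remaining values of $t$ are reached by one-sided limits in the bounds with $\delta$. $\square$

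### 4.3. The derivative of a first order spline

It remains to prove (4.1) for $m=j=1$. Here $\lambda=\rho^2$.

*Shape of the kernels.* Let $(\phi,\mu)$ be either $(g,F)$ or $(v,F_n)$. Taking $h=\min(\phi,0)$ in (2.1) gives $\langle h,h\rangle_\mu=h(\tau)\le0$, so $\phi\ge0$. Taking $h=1$ gives $\int\phi\,d\mu=1$. Taking $h(s)=\int_s^1\psi$, with $\psi\in L_2[0,1]$ arbitrary, then gives

$$\lambda\phi'(t)=\begin{cases}\displaystyle\int_{[0,t]}\phi\,d\mu,&t<\tau,\\[2ex] \displaystyle-\int_{(t,1]}\phi\,d\mu,&t>\tau,\end{cases} \tag{4.2}$$

away from the atoms of $\mu$. Thus $\phi$ is nondecreasing to the left of $\tau$ and nonincreasing to the right.

*The variation of $p_1$.* Fix $t\in T$ and put $k(u)=\lambda\,\partial_tG(t,u)$. By (4.2),

$$k(u)=-\int_t^1G(s,u)\,dF(s)\quad(u<t),\qquad k(u)=\int_0^tG(s,u)\,dF(s)\quad(u>t).$$

The shape of $G(s,\cdot)$ shows that $k$ is nonincreasing on each side of $t$, nonpositive on the left and nonnegative on the right. It is Lipschitz on each side, and at $t$ it jumps by $\int G(s,t)\,dF(s)=1$.

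The product $kv=\lambda p_1$ is nonpositive at 0 and nonnegative at 1, so its total variation is at most twice its upward variation. Its jump at $t$ is $v(t)$. Elsewhere $(kv)'\le kv'$, and $kv'\le0$ outside the interval $J$ between $t$ and $\tau$. Therefore

$$V(kv)\le2v(t)+2\int_J|kv'|\,du\le2\Big(1+\frac K\varepsilon\Big)\frac{N(v)E(t)}\rho .$$

The last step uses $|k(u)v'(u)|\le K\rho^{-2}N(v)E(t)e^{-\varepsilon|t-u|/\rho}$ and the fact that $J$ lies on one side of $t$. Dividing by $\lambda$ gives (4.1), because $1\le K/\beta$ by the next lemma.

**Lemma 4.2.** *If $m=1$, Assumption A implies $K\ge\beta$.*

**Proof.** Let $\phi=G(\cdot,0)$. By (4.2), $\lambda\phi''=f\phi$, $\lambda\phi'(0+)=-1$, $\phi'(1)=0$ and $\phi(0)=\max\phi\ge1$. In particular (2.3) gives $K\ge1$, so we may assume $\beta>1$.

The function $Q=\phi^2+\lambda(\phi')^2$ satisfies $Q'=2(1+f)\phi\phi'\ge-(1+f)Q/\rho$. Since $\int_0^1(1+f)=2$, it follows that $\phi(1)^2=Q(1)\ge(1+\rho^{-2})e^{-2/\rho}$. By (2.2),

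$$K\ge\rho\,\phi(1)e^{\beta/\rho}\ge\sqrt{1+\rho^2}\,e^{(\beta-1)/\rho}\ge\sqrt{1+\rho^2}\Big(1+\frac{\beta-1}\rho\Big)\ge\beta.\qquad\square$$

This completes the proofs of Lemma 4.1 and Theorem 2.1.

## 5. Exponential decay of the Green's function

This section proves Proposition 2.2. The method is conjugation by an exponential, due to Combes and Thomas (1973); see Davies (1995) for operators of higher order. It needs no formula for $G$, no change of variables and no derivative of $f$.

Let $\rho\le1$, $\mathscr D=\rho\,d/dt$ and

$$\|h\|^2=\langle h,h\rangle_F=\int_0^1h^2f\,dt+\int_0^1(\mathscr D^mh)^2\,dt.$$

The letter $C$ denotes constants depending only on $m$ and $\min f$.

We use the standard Sobolev inequalities on the unit interval [Adams (1975), Chapters 4 and 5]. They bound $\|h^{(i)}\|_{L_2}$ for $i\le m$, and $\sup|h^{(i)}|$ for $i<m$, by a constant depending on $m$ times $(\int h^2+\int(h^{(m)})^2)^{1/2}$. Divide $[0,1]$ into $\lfloor1/\rho\rfloor$ equal intervals, whose length lies between $\rho$ and $2\rho$. Rescaling the inequalities to each interval, and summing squares for the $L_2$ bound, gives

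$$\|\mathscr D^ih\|_{L_2}\le C\|h\|\quad(i\le m),\qquad\sup|\mathscr D^ih|\le C\rho^{-1/2}\|h\|\quad(i<m). \tag{5.1}$$

**Proof of Proposition 2.2.** Fix $\tau$ and $j<m$. Let $q\in W_2^m[0,1]$ represent the bounded functional $\xi\mapsto(\mathscr D^j\xi)(\tau)$ with respect to $\langle\cdot,\cdot\rangle_F$. Taking $\xi=G(t,\cdot)$ shows that $q(t)=\rho^j\partial_\tau^jG(t,\tau)$.

For $|b|\le1$, put $e_b(t)=e^{b(t-\tau)/\rho}$ and write $q=e_bh$. Since $\mathscr D(e_bh)=e_b(\mathscr D+b)h$, the choice $\xi=e_{-b}h$ gives

$$\int_0^1h^2f\,dt+\int_0^1\big[(\mathscr D+b)^mh\big]\big[(\mathscr D-b)^mh\big]\,dt=\big[(\mathscr D-b)^jh\big](\tau).$$

By the binomial theorem and (5.1), the left side is at least $(1-C_0|b|)\|h\|^2$, where $C_0\ge1$ depends only on $m$ and $\min f$. The right side is at most $C\rho^{-1/2}\|h\|$.

Set $\beta=1/(2C_0)$ and $b=\pm\beta$. Then $\|h\|\le C\rho^{-1/2}$, and (5.1) gives

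$$|\mathscr D^iq|=e_b\,|(\mathscr D+b)^ih|\le Ce_b/\rho,\qquad i<m.$$

This holds for both signs of $b$, so

$$|\partial_t^i\partial_\tau^jG(t,\tau)|\le C\rho^{-1-i-j}e^{-\beta|t-\tau|/\rho},\qquad0\le i,j<m. \tag{5.2}$$

For $m\ge2$, (5.2) and the symmetry of $G$ give Assumption A with $\alpha=\varepsilon=\beta/2$.

For $m=1$, (5.2) gives (2.2), and only (2.3) remains. Suppose $t<\tau$; the other case follows by reflection. By (4.2), whose proof did not use Assumption A, $g=G(\cdot,\tau)$ is nonnegative and convex on $[0,\tau]$, with $0\le g'\le\rho^{-2}$. This gives (2.3) with constant $e^\beta$ when $\tau-t\le\rho$. When $\tau-t>\rho$, convexity gives $g'(t)\le g(t+\rho)/\rho$, and (5.2) gives (2.3) with constant $Ce^\beta$. $\square$

## 6. Remarks on the original formulation

*The exponent in* (2.2). Nychka's (2.2) has $\alpha-\varepsilon$ where his proof uses $\alpha+\varepsilon$, and the theorem would be false with the minus sign. Take $m=1$, $\alpha=\varepsilon=\rho=100$ and $K=200$. By (4.2), both $G$ and $w$ are within $10^{-4}$ of 1, and $|\partial_tG|\le\rho^{-2}$. The misprinted hypotheses then hold with $\delta_n\le0.08$, but the first conclusion would give $w(0,1)<0.8$.

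*The hypotheses for $m=1$.* For first order splines, Nychka verifies and uses (2.2), (2.3) and the condition that $\partial_tG$ has a jump of size $1/\lambda$ on the diagonal. The jump condition follows from (4.2), so it has been omitted from Assumption A. No bound on the mixed partial is assumed in this case.

*Values of $\tau$ between the design points.* Nychka defines $w(\cdot,\tau)$ for such $\tau$ as the uniform limit of the series obtained by iterating (3.1). Any such limit $v$ solves (3.1). It therefore belongs to $W_2^m[0,1]$ and satisfies $\langle v,h\rangle_F=h(\tau)+\int vh\,d(F-F_n)$ for every $h$ in that space. This is the defining property (2.1) of $w(\cdot,\tau)$, so the two definitions agree.
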